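\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\vp}{\mathbf{v}_{\mathrm{p}}}
\newcommand{\lp}{\lambda_{\mathrm{p}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Hypothesis Testing in the High Privacy Regime: The Optimal Mechanism from the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A privacy mechanism randomizes data before a hypothesis test sees them. Liao, Sankar, Tan and Calmon posed a quadratic approximation of the resulting trade-off between error exponent and mutual information (MI) leakage, and solved it in closed form for two hypotheses. Their proof passes through a linear program over angles, an auxiliary convex program, and the Karush--Kuhn--Tucker (KKT) conditions. This work gives a proof that needs only the Cauchy--Schwarz inequality and the intermediate value theorem. The inequality is weighted by a mixture of the two hypotheses and applied to each column of the perturbation matrix. Its equality case identifies every optimal mechanism, and so gives the rank-one structure, the sufficiency of a binary output, and the closed form together. For $m$ hypotheses on $M$ letters, a projection shows that $\min\{m,M\}$ output letters are enough.
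\end{abstract}

\begin{IEEEkeywords}
Hypothesis testing, privacy mechanism, mutual information, Euclidean information theory, Cauchy--Schwarz inequality.
\end{IEEEkeywords}

\section{Introduction}
An analyst who wants to know which distribution generated a dataset does not need to know any individual record. The records can therefore be randomized before release. More randomization protects the respondents better but makes the candidate distributions harder to tell apart, and the designer of the \textit{privacy mechanism} must weigh one effect against the other.

Liao, Sankar, Tan and Calmon \cite{LSTC} formalize this privacy-utility trade-off (PUT) with relative entropy as the utility and one MI constraint for each hypothesis. For small leakage, they use Euclidean information theory (E-IT) to replace it with a quadratic program in a perturbation matrix. Their main result \cite[Theorems 1 and 2]{LSTC} solves this program for two hypotheses: the optimal perturbation has rank one, two output letters suffice, and the solution takes one of three explicit forms.

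We give a shorter proof of that result. Every mixture of the two hypotheses yields an upper bound on the utility, and one mixture, found by continuity, yields a bound that is attained. The result is then read off from the case of equality.

\subsection{Our Contributions}
\begin{enumerate}
\item We solve the matrix program directly (Theorem~\ref{thm:main}). The whole argument is in Appendix~\ref{app:main}. It needs no preliminary reduction to rank one, no auxiliary program, and no duality theorem. It also determines all maximizers and the optimal value.
\item We obtain the three formulas of \cite{LSTC} by a change of notation (Theorem~\ref{thm:cases}). This includes a small correction: at the two budget ratios that separate the cases, one multiplier is zero and not positive (Remark~\ref{rem:threshold}).
\item For $m$ hypotheses, we include the semidefinite program (SDP) solution of \cite[Theorem 3]{LSTC} and lower its bound on the number of output letters from $M+1$ to $\min\{m,M\}$ (Theorem~\ref{thm:mary}).
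\end{enumerate}

\subsection{Related Work}
The binary result appeared first in \cite{LSTC16} and again in \cite{LSTC}, with the same proof, and we know of no other. That proof has three stages. It first optimizes the cosines between the rows of the perturbation by linear programming and checks that the resulting signs are consistent, which leaves a vector problem. It next replaces this non-convex problem by a convex one. It finally invokes Slater's condition and strong duality, and solves the KKT system in three cases. Here the equality case of one inequality does the work of the first two stages, and a sign change of a scalar function does the work of the third.

E-IT \cite{BZ} has also been applied to private testing under maximal leakage \cite{LSCT}, with a communication constraint \cite{Gilani}, and over a noisy channel \cite{ZC}. Zamani et al.\ \cite{ZOS,ZZSS} solve quadratic privacy problems by means of a largest singular value, with a binary mechanism that attains the bound. Their leakage is governed by one quadratic form, whereas the problem here has two.

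The ideas we use are classical. Our Cauchy--Schwarz step is the one behind the Cram\'er--Rao and Chapman--Robbins bounds \cite{CR}. Directions of the form $(t_1\boldsymbol{\Sigma}_1+t_2\boldsymbol{\Sigma}_2)^{-1}\boldsymbol{\delta}$ occur in the linear classifiers of Anderson and Bahadur \cite{AB}. Kahan \cite{Kahan} encloses the intersection of two concentric ellipsoids in a one-parameter family of ellipsoids, which is the geometry of our upper bound. Kim and Boyd \cite{KB} prove a general minimax theorem for ratios $\mathbf{x}\ba^T/\sqrt{\mathbf{x}\bB\mathbf{x}^T}$, from which the value of the vector problem can also be deduced. None of these results is assumed below. What we add is the observation that the weighted inequality, applied column by column, settles the whole matrix problem of \cite{LSTC}.

\subsection{Notation}
We keep the notation of \cite{LSTC}, whose theorem numbers refer to the arXiv version. Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $\bA_i$ is row $i$ of $\bA$. Quotients, powers and square roots of vectors are taken entrywise, and $[\mathbf{x}]$ is the diagonal matrix with diagonal $\mathbf{x}$. Information is measured in nats.

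\section{Problem Formulation}
Under hypothesis $H_k$, $k\in\{1,\ldots,m\}$, the records are i.i.d.\ with distribution $\bp_k$ on $M$ letters. Each record passes through an $M\times N$ row stochastic matrix $\bW$, $N\ge2$, so the test observes samples from $\bp_k\bW$. Taking the Chernoff--Stein exponents as the utility and the MI $I(\bp_k,\bW)$ between input and output as the leakage gives the PUT
\begin{equation}\label{eq:put}
\begin{aligned}
\max_{\bW}\quad&\min_{k=2,\ldots,m}D(\bp_k\bW\|\bp_1\bW)\\
\mathrm{s.t.}\quad&I(\bp_k,\bW)\le\epsilon_k,\quad k=1,\ldots,m.
\end{aligned}
\end{equation}
As in \cite[Appendix C]{LSTC}, the $\bp_k$ have positive entries and the budgets $\epsilon_k$ are positive. The $\bp_k$ are distinct.

\section{Approximations in the High Privacy Regime}
Fix a distribution $\bw_0$ with $N$ positive entries. The mechanism $\bW_0$ whose rows all equal $\bw_0$ leaks nothing. Write its perturbations as
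\begin{equation}\label{eq:perturb}
\bW=\bW_0+\bA[\sqrt{\bw_0}],\qquad \bA(\sqrt{\bw_0})^T=\mathbf{0},
\end{equation}
where the second condition keeps the row sums equal to one. The E-IT problem of \cite{LSTC} is obtained from \eqref{eq:put} by substituting $\frac12\|(\bp_k-\bp_1)\bA\|^2$ for the relative entropy and
\begin{equation}
L_k(\bA)\triangleq\frac12\sum_{i=1}^Mp_{ki}\|\bA_i\|^2
\end{equation}
for the MI. We use $L_k$ for matrices with any number of columns. A zero budget would force $\bA=\mathbf{0}$.

\begin{remark}
The second-order term of $I(\bp_k,\bW)$ is $L_k(\bA)-\frac12\|\bp_k\bA\|^2$, so $L_k$ can overstate it. The theorems of \cite{LSTC} concern the quadratic programs as posed, and so do ours. We make no claim about the exact optimum of \eqref{eq:put}.
\end{remark}

\section{Binary Hypothesis Testing in the High Privacy Regime}
Let $m=2$ and $\bd\triangleq\bp_2-\bp_1$. The E-IT problem is
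\begin{equation}\label{eq:matrix}
\begin{aligned}
\max_{\bA\in\mathbb{R}^{M\times N}}\quad&\tfrac12\|\bd\bA\|^2\\
\mathrm{s.t.}\quad&L_k(\bA)\le\epsilon_k,\quad k=1,2,\\
&\bA(\sqrt{\bw_0})^T=\mathbf{0}.
\end{aligned}
\end{equation}
Its vector version has one column and no orthogonality condition:
\begin{equation}\label{eq:vector}
\begin{aligned}
\max_{\ba\in\mathbb{R}^M}\quad&\tfrac12(\bd\ba^T)^2\\
\mathrm{s.t.}\quad&L_k(\ba^T)=\tfrac12\ba[\bp_k]\ba^T\le\epsilon_k,\quad k=1,2.
\end{aligned}
\end{equation}

For $t\in[0,1]$, define the mixture, its score, and its Fisher information:
\begin{equation}
\bq_t\triangleq(1-t)\bp_1+t\bp_2,\quad
\bs_t\triangleq\frac{\bd}{\bq_t},\quad
J_t\triangleq\sum_{i=1}^M\frac{d_i^2}{q_{ti}}.
\end{equation}
The multiple of $\bs_t$ that uses up budget $k$ is $c_k(t)\bs_t$, where
\begin{equation}\label{eq:ck}
c_k(t)\triangleq\sqrt{\frac{2\epsilon_k}{\bs_t[\bp_k]\bs_t^T}}.
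\end{equation}
Let $c(t)\triangleq\min\{c_1(t),c_2(t)\}$. Call $t$ \textit{balanced} if $c_k(t)=c(t)$ for each hypothesis $k$ that has positive weight in $\bq_t$. Explicitly, this means $c_1(0)\le c_2(0)$ if $t=0$, $c_2(1)\le c_1(1)$ if $t=1$, and $c_1(t)=c_2(t)$ otherwise.

\begin{theorem}\label{thm:main}
A balanced $t$ exists. For any balanced $t$, let
\begin{equation}
\ba^*=c(t)\,\bs_t .
\end{equation}
The maximizers of \eqref{eq:vector} are exactly $\pm\ba^*$, and those of \eqref{eq:matrix} are exactly the rank-one matrices
\begin{equation}\label{eq:rankone}
\bA^*=(\ba^*)^T\bv,\qquad\|\bv\|=1,\quad\bv(\sqrt{\bw_0})^T=0.
\end{equation}
Both problems have the value $J_t\big((1-t)\epsilon_1+t\epsilon_2\big)$. This does not depend on $N$ or $\bw_0$, so $N=2$ suffices.
\end{theorem}
The proof is in Appendix~\ref{app:main}. It averages the two constraints with weights $1-t$ and $t$. Under the averaged constraint, the Cauchy--Schwarz inequality shows that every column of an optimal $\bA$ is a multiple of $\bs_t^T$. For balanced $t$, the best such matrices also satisfy the two constraints separately.

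Theorem~\ref{thm:main} contains \cite[Theorem 1]{LSTC}. To put it in the form of \cite[Theorem 2]{LSTC}, let $\lp\triangleq\|\bd\|^2$, $\vp\triangleq\bd/\|\bd\|$, and
\begin{equation}
R_1\triangleq\frac{\vp[\bp_2/\bp_1^2]\vp^T}{\vp[\bp_1^{-1}]\vp^T},\qquad
R_2\triangleq\frac{\vp[\bp_1/\bp_2^2]\vp^T}{\vp[\bp_2^{-1}]\vp^T}.
\end{equation}

\begin{theorem}\label{thm:cases}
The optimal mechanisms for \eqref{eq:matrix} are
\begin{equation}\label{eq:mechanism}
\bW'=\bW_0+(\ba^*)^T\bv[\sqrt{\bw_0}],
\end{equation}
with $\bv$ as in \eqref{eq:rankone}, and the maximizers $\pm\ba^*$ of \eqref{eq:vector} are as follows.
\begin{enumerate}
\item The first constraint alone is active if and only if $R_1<\epsilon_2/\epsilon_1$. In that case,
\begin{equation}\label{eq:case1}
\ba^*=\sqrt{\frac{2\epsilon_1}{\vp[\bp_1^{-1}]\vp^T}}\;\vp[\bp_1^{-1}].
\end{equation}
\item The second constraint alone is active if and only if $R_2<\epsilon_1/\epsilon_2$. In that case,
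\begin{equation}\label{eq:case2}
\ba^*=\sqrt{\frac{2\epsilon_2}{\vp[\bp_2^{-1}]\vp^T}}\;\vp[\bp_2^{-1}].
\end{equation}
\item Otherwise both constraints are active. The equations
\begin{equation}\label{eq:eta}
\vp[\bp_k]\big(\eta_1[\bp_1]+\eta_2[\bp_2]\big)^{-2}\vp^T=\frac{8\epsilon_k}{\lp^2},
\end{equation}
$k=1,2$, have a solution with $\eta_1,\eta_2\ge0$ not both zero, and any such solution gives
\begin{equation}\label{eq:case3}
\ba^*=\frac{\lp}{2}\,\vp\big(\eta_1[\bp_1]+\eta_2[\bp_2]\big)^{-1}.
\end{equation}
Both $\eta_1$ and $\eta_2$ are positive unless $R_1=\epsilon_2/\epsilon_1$ or $R_2=\epsilon_1/\epsilon_2$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:cases} carries out the substitution.

\begin{remark}\label{rem:threshold}
In \cite{LSTC}, the third case is stated with $\eta_1,\eta_2>0$ throughout, but the exception above is needed. Since $\bq_t\bs_t^T=\sum_id_i=0$ and $\bp_1=\bq_t-t\bd$, we have $\bp_1\bs_t^T=-t\,\bd\bs_t^T$, where $\bd\bs_t^T=J_t>0$. Hence $\pm\ba^*$ determines $t$, and the balanced $t$ is unique. If $R_1=\epsilon_2/\epsilon_1$, then \eqref{eq:R1} gives $c_1(0)=c_2(0)$. Both constraints are then active and $t=0$, so \eqref{eq:subst} forces $\eta_2=0$. The other threshold is symmetric.
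\end{remark}

\begin{remark}
Problem \eqref{eq:matrix} does not require $\bW'$ to be non-negative, but this is automatic for small budgets. Every feasible $\bA$ has $A_{ij}^2\le2\epsilon_k/p_{ki}$. If $2\epsilon_k\le\rho^2\min_{i,j}p_{ki}w_{0j}$ for some $k$ and some $\rho\in(0,1)$, it follows that $|W'_{ij}-w_{0j}|\le\rho w_{0j}$, which is the neighborhood used in \cite{LSTC}.
\end{remark}

\section{$m$-ary Hypothesis Testing in the High Privacy Regime}
With $\bd_k\triangleq\bp_k-\bp_1$, the E-IT problem for $m$ hypotheses is
\begin{equation}\label{eq:mary}
\begin{aligned}
\max_{\bA\in\mathbb{R}^{M\times N}}\quad&\min_{k=2,\ldots,m}\tfrac12\|\bd_k\bA\|^2\\
\mathrm{s.t.}\quad&L_k(\bA)\le\epsilon_k,\quad k=1,\ldots,m,\\
&\bA(\sqrt{\bw_0})^T=\mathbf{0}.
\end{aligned}
\end{equation}
Following \cite{LSTC}, we compare it with the SDP
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max_{\bB\succeq0}\quad&\min_{k=2,\ldots,m}\tfrac12\bd_k\bB\bd_k^T\\
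\mathrm{s.t.}\quad&\tfrac12\Tr([\bp_k]\bB)\le\epsilon_k,\quad k=1,\ldots,m,
\end{aligned}
\end{equation}
whose feasible set is compact. The construction in the next theorem and the first paragraph of its proof are those of \cite[Theorem 3]{LSTC}. Only the rank bound is added.

\begin{theorem}\label{thm:mary}
Let $\bB^*$ be a maximizer of \eqref{eq:sdp} with rank $l$, and write $\bB^*=\bC\bC^T$ with $\bC\in\mathbb{R}^{M\times l}$. For $N\ge l+1$, let $\bV\in\mathbb{R}^{N\times l}$ have orthonormal columns orthogonal to $\sqrt{\bw_0}$. Then $\bA^*=\bC\bV^T$ is optimal for \eqref{eq:mary}, and no other output alphabet gives a larger value. Moreover, $l+1\le\min\{m,M\}$.
\end{theorem}
\begin{proof}
If $\bA$ is feasible for \eqref{eq:mary}, then $\bA\bA^T$ is feasible for \eqref{eq:sdp} with the same objective value. Thus \eqref{eq:sdp} bounds \eqref{eq:mary} from above for every $N$. The bound is attained because $\bA^*(\bA^*)^T=\bB^*$ and $\bA^*(\sqrt{\bw_0})^T=\mathbf{0}$.

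The value of \eqref{eq:sdp} is positive, since a small multiple of the identity is feasible. Let $\bP$ be the orthogonal projection onto the span of $\bd_2\bC,\ldots,\bd_m\bC$. These are $m-1$ vectors, and each $\bd_k$ sums to zero, so $\mathrm{rank}(\bP)\le\min\{m,M\}-1$. We have $\bd_k\bC\bP=\bd_k\bC$ and $L_k(\bC\bP)=L_k(\bC)-L_k(\bC-\bC\bP)$. If $\bC\bP\ne\bC$, then $\bC\bP\bC^T$ is optimal with every budget slack, and scaling it up improves the value, a contradiction. Hence $\bC=\bC\bP$ and $l\le\mathrm{rank}(\bP)$.
\end{proof}

\section{Numerical Results}
The bound \eqref{eq:chain} holds for every $t\in[0,1]$, so the balanced $t$ minimizes $J_t((1-t)\epsilon_1+t\epsilon_2)$. For $M=2$ we have $J_t=d_1^2/(q_{t1}q_{t2})$. With equal budgets, the balanced mixture is therefore the one nearest to the uniform distribution. Table~\ref{tab} lists the resulting exact values of \eqref{eq:matrix} for the four pairs in \cite[Table I]{LSTC}. Pair 3 has $R_1=1$ and is an instance of Remark~\ref{rem:threshold}.

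\begin{table}[h]
\centering
\caption{Solution of \eqref{eq:matrix} for binary sources with $\epsilon_1=\epsilon_2=\epsilon$}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Pair&$p_{11}$&$p_{21}$&$t$&Active constraints&Value\\ \hline
1&0.55&0.95&$0$&first&$64\epsilon/99$\\ \hline
2&0.95&0.05&$1/2$&both&$81\epsilon/25$\\ \hline
3&0.50&0.45&$0$&both&$\epsilon/100$\\ \hline
4&0.10&0.05&$0$&first&$\epsilon/36$\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
For two hypotheses, the optimal E-IT mechanism releases one bit whose bias is proportional to the score of a mixture of the hypotheses. The three cases of \cite{LSTC} say whether that mixture is $\bp_1$, is $\bp_2$, or lies between them. The inverse dependence on the source probabilities noted there comes from the denominator of the score. For more hypotheses, several utilities must be balanced as well, and we do not obtain a closed form.

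\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
The function $c_1-c_2$ is continuous on $[0,1]$. If neither endpoint is balanced, it is positive at $0$ and negative at $1$. It then has a zero in between, and this zero is balanced.

Fix a balanced $t$, and let $\bA$ be feasible. For each column $j$, the Cauchy--Schwarz inequality gives
\begin{equation}
\Big(\sum_id_iA_{ij}\Big)^2\le\sum_i\frac{d_i^2}{q_{ti}}\cdot\sum_iq_{ti}A_{ij}^2 ,
\end{equation}
with equality if and only if the column is a multiple of $\bs_t^T$. Summing over $j$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\tfrac12\|\bd\bA\|^2&\le J_t\big((1-t)L_1(\bA)+tL_2(\bA)\big)\\
&\le J_t\big((1-t)\epsilon_1+t\epsilon_2\big).
\end{aligned}
\end{equation}
The first inequality is tight exactly when $\bA=\bs_t^T\bu$ for some vector $\bu$. By \eqref{eq:ck}, a matrix of this form has
\begin{equation}\label{eq:leak}
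L_k(\bs_t^T\bu)=\epsilon_k\,\frac{\|\bu\|^2}{c_k(t)^2},
\end{equation}
so it is feasible exactly when $\bu(\sqrt{\bw_0})^T=0$ and $\|\bu\|\le c(t)$. The second inequality is then tight exactly when $\|\bu\|=c_k(t)$ for each $k$ of positive weight. As $t$ is balanced, this says $\|\bu\|=c(t)$.

The feasible matrices that attain the bound \eqref{eq:chain} are thus the matrices \eqref{eq:rankone}, and these exist for every $N\ge2$. The same argument, with one column and no orthogonality condition, gives $\bu=\pm c(t)$ and solves \eqref{eq:vector}.
\end{proof}

\section{Proof of Theorem \ref{thm:cases}}\label{app:cases}
\begin{proof}
Equation \eqref{eq:mechanism} follows from \eqref{eq:perturb} and \eqref{eq:rankone}. Let $t$ be balanced. By \eqref{eq:leak}, constraint $k$ is active at $\ba^*$ if and only if $c_k(t)=c(t)$. In particular, at least one is active.

Since $\bs_0=\sqrt{\lp}\,\vp[\bp_1^{-1}]$,
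\begin{equation}\label{eq:R1}
R_1=\frac{\bs_0[\bp_2]\bs_0^T}{\bs_0[\bp_1]\bs_0^T}=\frac{\epsilon_2}{\epsilon_1}\cdot\frac{c_1(0)^2}{c_2(0)^2}.
\end{equation}
If $R_1<\epsilon_2/\epsilon_1$, then $c_1(0)<c_2(0)$. So $0$ is balanced, only the first constraint is active, and $\ba^*=c_1(0)\bs_0$, which is \eqref{eq:case1}. Conversely, if only the first constraint is active, then $c_1(t)<c_2(t)$. For a balanced $t$ this forces $t=0$, and hence $R_1<\epsilon_2/\epsilon_1$. This proves the first case, and the second is symmetric.

In the remaining case both constraints are active, so $c_1(t)=c_2(t)$. Every non-zero pair $\eta_1,\eta_2\ge0$ can be written uniquely as
\begin{equation}\label{eq:subst}
(\eta_1,\eta_2)=\frac{\sqrt{\lp}}{2\gamma}\,(1-\tau,\tau),\qquad\gamma>0,\quad\tau\in[0,1].
\end{equation}
In these variables the right side of \eqref{eq:case3} is $\gamma\bs_\tau$, and \eqref{eq:eta} reads $\gamma=c_1(\tau)=c_2(\tau)$. Thus $(\gamma,\tau)=(c(t),t)$ is a solution. Every solution has $\tau$ balanced, so it gives \eqref{eq:case3} by Theorem~\ref{thm:main}. Finally, $\eta_2=0$ means $\tau=0$, which by \eqref{eq:R1} requires $R_1=\epsilon_2/\epsilon_1$. Likewise, $\eta_1=0$ requires $R_2=\epsilon_1/\epsilon_2$.
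\end{proof}

\end{document}
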